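# Feature Unlearning with Shuffling: Short Proofs by Counting and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li and Wang remove a feature from a trained model by shuffling its column and fine-tuning. Their guarantee has two parts: shuffling makes the feature asymptotically independent of the remaining data, and the fine-tuned model is close to one retrained without the feature. We give a short proof of each. The first counts tuples of cells in a square array and invokes no concentration theorem. The second is a single averaging inequality, and it improves the original constants. Counterexamples show that three stronger readings of the original statements are false. We prove a valid replacement for each.

## 1 Introduction

Feature unlearning asks that a trained model behave as if one of its inputs had never been available. Yang, Li and Wang [17] propose to permute that input across the training rows and continue training. Their main guarantee consists of an independence theorem [17, Theorem 4.1] and a closeness theorem built on it [17, Theorem 4.4]. We reprove both, using none of their intermediate results.

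For independence, the only fact we need about a random permutation is that it takes $r$ prescribed values with probability at most $(n-r)^{-r}$. Markov's inequality with $r=\lfloor\sqrt n\rfloor$ then suffices. The argument handles arbitrary Borel sets and gives joint independence directly.

For closeness, we freeze the shuffled input, compare the resulting predictor with the retrained model, and average over the frozen value. This lowers the bound on the empirical risk gap from $6\epsilon_n+2\alpha$ to $2\epsilon_n+\alpha$, where $\epsilon_n$ is the generalization error and $\alpha$ the optimization error.

The statements in [17] leave the mode of convergence and the distance between models unspecified, and several hypotheses appear only inside the proofs. Section 3 makes these explicit and Section 4 gives the proofs. Section 5 refutes the readings that we do not prove. These include the non-strongly-convex case under the assumption printed in [17].

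## 2 Related Work

Earlier methods for feature unlearning include that of Warnecke et al. [16]. Refitting after permuting a column also appears in the study of variable importance [9]. Reyero-Lobo et al. [13] use convexity to show that a model gains by ignoring an uninformative feature. The idea of freezing the shuffled input comes from [17], where any frozen value is said to preserve the risk. That is true only on average, and we apply the averaged identity directly to the trained models.

The probabilistic step follows from known concentration theorems. The proof in [17] invokes bounded differences [12], whose version for permutations needs a martingale argument [11]. Chatterjee [3] uses exchangeable pairs, and Han [6] surveys the area. For rectangles one can use hypergeometric tails, obtained by Hoeffding's comparison with independent sampling [8] or by Chvátal's direct computation [4].

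Closest to our argument are the proofs of Chernoff bounds by counting tuples, due to Schmidt, Siegel and Srinivasan [14] and Linial and Luria [10]. We borrow that device. The simplification is to apply it to the cells of the array, with tuples of length $\lfloor\sqrt n\rfloor$. The crudest bounds then lose only $o(1)$, so no exponential moment, entropy estimate or optimization remains. Obtaining weak convergence from a countable family of tests is Varadarajan's argument, as presented in [5].

## 3 Defining Feature Unlearning

Write $U=X_j$ for the feature, or block of features, to be removed. Put $W=\mathbf X_{-j}$ and $V=(W,Y)$. As in [17], the rows $(u_i,v_i)=(u_i,w_i,y_i)$ form a stationary ergodic sequence in Euclidean space.

For each $n$, let $\pi=\pi_n$ be a uniform permutation of $\{1,\dots,n\}$, independent of the data. The permutations for different $n$ may depend on one another. Define

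$$
\hat P_n=\frac1n\sum_{i=1}^n\delta_{(u_{\pi(i)},v_i)},\qquad
Q_n=\frac1{n^2}\sum_{l,i=1}^n\delta_{(u_l,v_i)},\qquad
Q=P_U\times P_V .
$$

Let $\mathcal F$ be a class of Borel predictors $f(u,w)$ and $\mathcal G$ a class of Borel predictors $g(w)$. For a Borel loss $\ell\ge0$, the risks, assumed finite, are

$$
\hat{\mathcal R}(f)=\int\ell(f(u,w),y)\,d\hat P_n,\qquad
\mathcal R(f)=\int\ell(f(u,w),y)\,dQ .
$$

The product law $Q$ expresses the independence hypothesis of [17, Theorem 4.4]. For a predictor that ignores $u$, these are exactly the risks of the retraining problem, since shuffling leaves every $v_i$ in place.

The closeness theorem uses the following hypotheses, all taken from its proof in [17].

- **(H1) Compatible classes.** $\mathcal G\subseteq\mathcal F$, and $f_u:=f(u,\cdot)\in\mathcal G$ for every $f\in\mathcal F$ and every $u$. This is implicit in [17, Eq. (12)].
- **(H2) Training.** The fine-tuned model $f_{\theta'}$ and the retrained model $g_\phi$ minimize $\hat{\mathcal R}$ to within $\alpha$ over $\mathcal F$ and $\mathcal G$, respectively [17, Eq. (13)].
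- **(H3) Generalization.** With probability at least $1-\delta$, we have $|\hat{\mathcal R}-\mathcal R|\le\epsilon_n$ throughout $\mathcal F$ [17, Eq. (14)].

**Definition 3.1** (*Closeness*)**.** The models are $(\epsilon,\delta)$-close in a seminorm $\|\cdot\|$ if $\|f_{\theta'}-g_\phi\|\le\epsilon$ with probability at least $1-\delta$.

This is the conclusion reached in [17, Eq. (20)]. No norm is named there, so we allow any seminorm for which $\hat{\mathcal R}$ is *$k$-strongly convex*. This means that, for $f,g\in\mathcal F$ and $t\in[0,1]$,

$$
\hat{\mathcal R}\big((1-t)f+tg\big)\le(1-t)\hat{\mathcal R}(f)+t\hat{\mathcal R}(g)-\tfrac k2\,t(1-t)\|f-g\|^2. \tag{1}
$$

If $\ell$ is $k$-strongly convex in the prediction, averaging over the shuffled rows gives (1) for the $L^2(\hat P_n)$ seminorm.

## 4 Shuffling-based Feature Unlearning Approach

**Approach Overview:** The method of [17] replaces $u_i$ by $u_{\pi(i)}$ and minimizes $\hat{\mathcal R}$, starting from the original model. We first analyze the shuffled data and then the trained model.

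### 4.1 Theoretical Analysis

Beyond elementary measure theory, we use only Birkhoff's theorem [2]: in a stationary ergodic sequence, the frequency of visits to a measurable set converges almost surely to its probability.

**Independence Between the Shuffled Feature and the Remaining Data**

**Theorem 4.1.** *For every Borel set $C$, almost surely $\hat P_n(C)-Q_n(C)\to0$. For all Borel sets $A$ and $B$,*

$$
\hat P_n(A\times B)\xrightarrow[n\to\infty]{\text{a.s.}}P_U(A)\,P_V(B). \tag{2}
$$

*Moreover, almost surely $\hat P_n\to P_U\times P_V$ weakly.*

*Proof.* Condition on the data. For $n\ge2$, put $p=\hat P_n(C)$, $q=Q_n(C)$ and $r=\lfloor\sqrt n\rfloor$. Call the cell $(l,i)$ *marked* if $(u_l,v_i)\in C$, and *hit* if $\pi(i)=l$. There are $n^2q$ marked cells, and $np$ of them are hit.

Let $T$ count the ordered $r$-tuples of distinct cells that are marked and hit. Any $r$ distinct cells are all hit with probability either $0$ or $(n-r)!/n!\le(n-r)^{-r}$. Therefore

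$$
(np-r)_+^{\,r}\le T,\qquad \mathbb E\,T\le\Big(\frac{n^2q}{n-r}\Big)^{r}.
$$

By Markov's inequality, $T>n^2\,\mathbb E\,T$ has probability at most $n^{-2}$. By Borel–Cantelli, this almost surely happens for only finitely many $n$. For all other $n$, taking $r$-th roots gives

$$
p\le\frac rn+n^{2/r}\,\frac{n}{n-r}\,q=q+o(1).
$$

The same bound for the complement of $C$ gives $p\ge q-o(1)$. This proves the first claim.

Since $Q_n(A\times B)$ is a product of two visit frequencies, Birkhoff's theorem gives (2). Almost surely, (2) holds simultaneously for the countably many half-open dyadic cubes. Every open set $O$ is a disjoint union of such cubes, so $\liminf_n\hat P_n(O)\ge Q(O)$. This is the open-set criterion for weak convergence. □

*Remark* 4.2. Projecting $V$ onto $Y$ and onto $\mathbf X_{-j}$ gives the two limits of [17, Theorem 4.1]. Our limit also contains the joint independence asserted in [17, Corollary 4.2], which the two pairwise limits alone would not imply. For i.i.d. rows, $\hat P_n(C)\to Q(C)$ almost surely for every fixed Borel set $C$; see Appendix A.

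**Closeness Between the Fine-Tuned and Retrained Models**

**Theorem 4.3.** *Assume (H1)–(H3) and put $\eta=2\epsilon_n+\alpha$. With probability at least $1-\delta$, the following hold.*

*(a) Both $|\hat{\mathcal R}(f_{\theta'})-\hat{\mathcal R}(g_\phi)|$ and $|\mathcal R(f_{\theta'})-\mathcal R(g_\phi)|$ are at most $\eta$.*

*(b) Suppose (1) holds. Suppose also that the derivative of $f\mapsto\hat{\mathcal R}(f)$ vanishes at $f_{\theta'}$, as in [17, Eq. (19)], or that $\mathcal F$ is convex and $f_{\theta'}$ is an exact minimizer. Then*

$$
\|f_{\theta'}-g_\phi\|\le\sqrt{2\eta/k}.
$$

*(c) Suppose instead that $\int|f_{\theta'}-g_\phi|\,d\mu\le\omega\,|\hat{\mathcal R}(f_{\theta'})-\hat{\mathcal R}(g_\phi)|$ for some input law $\mu$. Then $\mu\{|f_{\theta'}-g_\phi|>\omega\eta/\delta\}\le\delta$.*

*Proof.* Work on the event in (H3) and write $g=g_\phi$. For any $f\in\mathcal F$, each $f_u$ competes with $g$ in $\mathcal G$. Hence

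$$
\hat{\mathcal R}(g)-\alpha
\;\le\;\int\hat{\mathcal R}(f_u)\,dP_U(u)
\;\le\;\int\mathcal R(f_u)\,dP_U(u)+\epsilon_n
\;=\;\mathcal R(f)+\epsilon_n , \tag{3}
$$

where the equality is Fubini's theorem for $Q$.

Now take $f=f_{\theta'}$. Since $g\in\mathcal F$, we also have $\hat{\mathcal R}(f)\le\hat{\mathcal R}(g)+\alpha$. In this inequality and in (3), each exchange of $\hat{\mathcal R}$ and $\mathcal R$ costs at most $\epsilon_n$. This proves (a), and Markov's inequality gives (c).

For (b), inequality (1) and part (a) give

$$
\frac{\hat{\mathcal R}(f+t(g-f))-\hat{\mathcal R}(f)}{t}\le\eta-\frac k2(1-t)\|f-g\|^2 .
$$

Under either hypothesis on $f$, the left side has nonnegative lower limit as $t\downarrow0$. □

*Remark* 4.4. The bounds in [17] are those of (b) and (c) with $6\epsilon_n+2\alpha$ in place of $\eta$. The hypothesis of (c) is the inequality actually used to obtain [17, Eq. (56)]. It differs from the pointwise assumption printed as [17, Eq. (54)], which is insufficient by Example 5.2.

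For convex $\mathcal F$, exact minimization can be dropped from (b). By (3) and (H2), the midpoint of the two models has empirical risk at least their average empirical risk minus $\epsilon_n+\alpha$. Then (1) with $t=\frac12$ gives $\|f_{\theta'}-g_\phi\|^2\le8(\epsilon_n+\alpha)/k$.

**Closeness on the Original Rows**

Definition 3.1 of [17] compares predictions on the unshuffled rows. Part (b) controls these whenever the seminorm bounds evaluation at those rows. The next result gives another sufficient condition. It needs no strong convexity, and it derives (H3) from Theorem 4.1.

**Corollary 4.5.** *Suppose that $U,W,Y$ range over compact sets, $\ell$ is continuous, and $\mathcal F$ is a set of continuous functions that is compact in the uniform norm. Assume (H1), and (H2) with $\alpha\to0$. Suppose that all minimizers of $\mathcal R$ over $\mathcal G$ agree $P_W$-almost everywhere. Then, almost surely,*

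$$
\sup_{\mathcal F}|\hat{\mathcal R}-\mathcal R|\to0
\qquad\text{and}\qquad
\max_{i\le n}|f_{\theta'}(u_i,w_i)-g_\phi(w_i)|\to0 .
$$

*Proof.* See Appendix B. □

## 5 Counterexamples to Stronger Readings

**Example 5.1** (*All measurable sets*)**.** The proof of [17, Theorem 4.1] asserts convergence to $Q$ on all measurable sets. For ergodic data this can fail even for one fixed set. We use an orbit construction of the kind known for $U$-statistics [1, 5].

Let $\xi$ be uniform on $[0,1)$, let $\gamma$ be irrational, and set $u_i=y_i=\xi+i\gamma\bmod1$, with $W$ constant. This sequence is stationary and ergodic. The Borel set $C=\{u-y\in\mathbb Z+\gamma\mathbb Z\}$ contains every shuffled row, so $\hat P_n(C)=1$. For each $y$ it contains only countably many $u$, so $Q(C)=0$.

**Example 5.2** (*The pointwise loss assumption*)**.** Without strong convexity, [17, Eq. (54)] assumes $|f-g|\le\omega|\ell(f,y)-\ell(g,y)|$. This does not imply closeness.

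Let $u_i=y_i$ alternate between $0$ and $1$, starting from a fair bit, with $W$ constant. This sequence is stationary and ergodic. Let $\mathcal F$ consist of all maps $\{0,1\}\to[0,1]$, let $\mathcal G$ consist of the constant ones, and take $\ell(z,y)=|z-y|$. The pointwise assumption holds with $\omega=1$, and (H1) is clear. As there are only four atoms, Theorem 4.1 gives (H3) with $\epsilon_n\to0$.

Take $n\equiv2\pmod4$. For some $s$, the shuffled pairs $(0,0)$ and $(1,1)$ each occur $s$ times, while $(0,1)$ and $(1,0)$ each occur $n/2-s$ times. These counts differ because $n/2$ is odd. The unique empirical minimizer is therefore $f(u)=u$ or $f(u)=1-u$. Every $g\in\mathcal G$ differs from it by at least $\frac12$ on at least half the rows, shuffled or original.

**Example 5.3** (*Original rows without regularity*)**.** A strongly convex loss does not by itself control predictions on the original rows.

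Let $u_i=w_i$ be i.i.d. uniform on $[0,1]$, let $Y=0$, and use squared loss. Let $\mathcal G$ consist of the nonnegative, finitely supported functions of $w$ whose values sum to at most $1$. Let $\mathcal F$ be the convex hull of $\mathcal G$ and $d=\mathbf 1\{u=w\}$. Then (H1) holds. On $\mathcal F$ we have $\mathcal R=0$ and, almost surely, $\hat{\mathcal R}\le(1+\operatorname{fix}\pi)/n$, where $\operatorname{fix}\pi$ counts fixed points. Since $\mathbb E\operatorname{fix}\pi=1$, (H3) holds with $\epsilon_n=(1+1/\delta)/n$.

With probability tending to $1/e$, the permutation has no fixed point, and then $d$ is an exact minimizer over $\mathcal F$. It equals $1$ on every original row, whereas every exact minimizer over $\mathcal G$ equals $0$ there.

## 6 Limitations and Conclusion

One tuple count proves the independence theorem of [17], and the single inequality (3) gives its closeness bounds with smaller constants. The readings refuted in Section 5 require additional hypotheses, such as those of Remark 4.2, Theorem 4.3(c) and Corollary 4.5. As in [17], the results assume that training approximately minimizes the empirical risk. They do not show that a particular optimizer achieves this for a neural network.

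## References

[1] J. Aaronson, R. Burton, H. Dehling, D. Gilat, T. Hill, and B. Weiss. Strong laws for L- and U-statistics. *Transactions of the American Mathematical Society*, 348:2845–2866, 1996.

[2] G. D. Birkhoff. Proof of the ergodic theorem. *Proceedings of the National Academy of Sciences*, 17:656–660, 1931.

[3] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

[4] V. Chvátal. The tail of the hypergeometric distribution. *Discrete Mathematics*, 25:285–287, 1979.

[5] H. Dehling, D. Giraudo, and D. Volný. Some remarks on the ergodic theorem for U-statistics. *Comptes Rendus Mathématique*, 361:1511–1519, 2023.

[6] F. Han. An introduction to permutation processes (version 0.5). *arXiv:2407.09664*, 2024.

[7] W. Hoeffding. The strong law of large numbers for U-statistics. University of North Carolina Institute of Statistics Mimeograph Series 302, 1961.

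[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] G. Hooker, L. Mentch, and S. Zhou. Unrestricted permutation forces extrapolation: Variable importance requires at least one more model, or there is no free variable importance. *arXiv:1905.03151*, 2019.

[10] N. Linial and Z. Luria. Chernoff's inequality – a very elementary proof. *arXiv:1403.7739*, 2014.

[11] B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris*, 288:A679–A681, 1979.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[13] A. Reyero-Lobo, P. Neuvial, and B. Thirion. A principled approach for defining and comparing variable importance measures. *arXiv:2507.17306*, 2025.

[14] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8:223–250, 1995.

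[15] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

[16] A. Warnecke, L. Pirch, C. Wressnegger, and K. Rieck. Machine unlearning of features and labels. *arXiv:2108.11577*, 2021.

[17] Y. Yang, J. Li, and H. Wang. Feature unlearning: Theoretical foundations and practical applications with shuffling. In *39th Conference on Neural Information Processing Systems*, 2025.

## A Convergence on Every Fixed Borel Set for Independent Rows

By Theorem 4.1, it suffices to show that $Q_n(C)\to Q(C)$ almost surely. This is a case of Hoeffding's strong law [7], and we include the standard argument.

*Proof.* The count $N_n=n^2Q_n(C)$ has mean $n^2Q(C)+O(n)$. Its indicator summands are independent when they share no index, so $\operatorname{Var}N_n\le4n^3$. Chebyshev's inequality and Borel–Cantelli give $N_n/n^2\to Q(C)$ almost surely along the squares. Since $N_n$ is nondecreasing and the ratio of consecutive squares tends to $1$, the limit holds along all $n$. □

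## B Proof of Closeness on the Original Rows

We combine the averaging identity in (3) with the classical compactness argument for consistency [15].

*Proof.* The map $f\mapsto\ell(f(\cdot),\cdot)$ is continuous in the uniform norm, so its image is a compact set of continuous functions. Applying the weak convergence in Theorem 4.1 to finite nets of this set gives $\sup_{\mathcal F}|\hat{\mathcal R}-\mathcal R|\to0$ almost surely. Fix such an outcome.

By (H1), $\mathcal G$ consists exactly of the members of $\mathcal F$ that ignore $u$. It is therefore compact and contains a minimizer $g^*$ of the continuous function $\mathcal R$ over $\mathcal G$. Let $h$ be a limit point of either sequence of trained models. Both models compete with $g^*$, so (H2) and uniform convergence give

$$
\int\mathcal R(h_u)\,dP_U(u)=\mathcal R(h)\le\mathcal R(g^*).
$$

The integrand is at least $\mathcal R(g^*)$, so almost every $h_u$ is a minimizer over $\mathcal G$. Hence $h=g^*$ almost everywhere for $P_U\times P_W$. By continuity, equality holds throughout $S=\operatorname{supp}P_U\times\operatorname{supp}P_W$.

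Since $\mathcal F$ is compact, both sequences converge to $g^*$ uniformly on $S$. Almost surely, $S$ contains every original input $(u_i,w_i)$. □
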